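# Aperiodic-sampled neural network controllers versus linear feedback: sharp gaps in robust stability margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much more uncertainty a neural network can tolerate than a linear controller in an aperiodically sampled loop. The plant is linear and discrete-time, with state feedback and a zero-order hold. Transmission gaps are bounded, otherwise arbitrary, and unknown in advance. There is one norm-bounded uncertainty, described by a hard integral quadratic constraint, whose input determines the state. In this setting, static bias-free ReLU networks have the same supremal stability margin as all causal controllers. Linear controllers, even time-varying ones with unlimited memory, can fall short by an unbounded factor. This happens with six states and gaps of one or two steps, and static networks with smooth activations fail in the same way. For a scalar uncertainty output and a certified decay factor $\rho$, the worst-case loss of linear control has order $(1-\rho)^{-1/2}$. For full additive uncertainty, with fixed dimension and gap bound, the linear margin is at least a constant times the $3/2$ power of the optimal margin, and this exponent is sharp.

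## 1 Introduction

Ma, Hu, Yang and Wu (2025) study loops that combine a deep neural network (DNN), aperiodic transmissions through a zero-order hold, and an uncertainty described by an integral quadratic constraint (IQC). They relax the activations by sector bounds and estimate the robust region of attraction (RoA). Such work is motivated by the expectation that a network copes with uncertainty better than simpler feedback does. A sufficient stability condition cannot tell us whether this is true, or how large the benefit can be.

We answer both questions for guarantees that must hold for every schedule with bounded gaps. Such guarantees are independent of the triggering logic, and they also cover jitter and bounded packet loss.

### 1.1 Related Literature

Verification of neural networks by quadratic constraints was developed by Fazlyab et al. (2022) and, for uncertain feedback loops, by Yin et al. (2022). Hetel et al. (2017) survey stability under arbitrary aperiodic sampling.

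Neither unstructured uncertainty nor aperiodic sampling alone calls for nonlinear control. For time-invariant plants, nonlinear time-varying controllers do not improve the optimal $\ell_2$ gain (Khargonekar and Poolla, 1986). Under arbitrary switching, nonlinear feedback can outperform a linear gain (Blanchini and Megretski, 1999; Jungers et al., 2014). However, linear controllers that remember past modes suffice for stabilization (Alves Lima et al., 2025), and so do static homogeneous controllers (Alves Lima et al., 2026). Lee and Dullerud (2006) study disturbance attenuation by linear path-dependent controllers.

Recent separation results use other mechanisms. Calafiore and El Ghaoui (2026) prove a strict cost advantage for a ReLU controller under actuator constraints. Shakouri et al. (2026) show that nonlinear dynamic feedback can be necessary to stabilize a set of fixed unknown plants. Here the input is unconstrained, the nominal plant is known, and the uncertainty is a single unstructured block. We know of no earlier unbounded separation from all linear controllers in this setting.

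### 1.2 Technical Contributions

The following results hold for the model of Section 2.

- Static bias-free ReLU networks with two hidden layers achieve every uncertainty level below the optimal margin of all causal controllers, with a global RoA (Theorem 1).
- If a static controller is certified at level $\delta$ with decay factor $\rho<1$, then the linear margin is at least $\delta\sqrt{(1-\rho^2)/w}$, where $w$ is the dimension of the uncertainty output. For full additive uncertainty, a $3/2$ power law holds with no assumption on the decay factor (Theorem 2).
- Both exponents are attained by six-state plants, and the neural advantage on these plants is unbounded (Theorem 3, the main result). At the same uncertainty level, a ReLU network has the whole state space as its robust RoA, while the robust RoA of every linear controller and every smooth static controller contains no nonzero state.

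### 1.3 Outline of This Paper

Section 2 defines the margins and gives two preliminary lemmas. Section 3 treats general plants, Section 4 proves the separation, and Section 5 concludes.

### 1.4 Applicatory Notations

The Euclidean and $\ell_1$ norms of a vector are $|\cdot|$ and $\|\cdot\|_1$. The $\ell_2$ norm of a sequence is $\|\cdot\|$. We identify $\mathbb C$ with $\mathbb R^2$ and write $\langle y,p\rangle=\operatorname{Re}(\bar yp)$. Linear always means real-linear, and homogeneity refers to positive scalars.

## 2 Problem Formulation

Consider the plant

$$x(k+1)=Ax(k)+Bu(k)+F\omega(k),\qquad \nu(k)=Cx(k),\tag{1}$$

with $x\in\mathbb R^n$ and $\omega\in\mathbb R^w$. **We assume throughout that $C$ has full column rank.** After discarding redundant inputs, $B$ also has full column rank. The case $F=C=I_n$ is called *full additive uncertainty*.

At level $\delta>0$, the uncertainty satisfies the hard IQC

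$$\sum_{k=0}^{K}\big(\delta^2|\nu(k)|^2-|\omega(k)|^2\big)\ge0\qquad\text{for all }K\ge 0.\tag{2}$$

Every pair $(\nu,\omega)$ satisfying (2) is generated by a causal operator of gain at most $\delta$. Indeed, take the operator that outputs $\omega$ as long as its input has agreed with $\nu$, and zero afterwards.

A *schedule* is a sequence of transmission instants $0=k_0<k_1<\cdots$ whose gaps $k_{j+1}-k_j$ lie in $\{1,\dots,\bar s\}$. The input is held: $u(k)=u(k_j)$ for $k_j\le k<k_{j+1}$.

**Definition 1.** A *causal controller* chooses $u(k_j)$ as a function of $k_0,\dots,k_j$ and $x(0),x(1),\dots,x(k_j)$. It is *linear* if

$$u(k_j)=\sum_{k\le k_j}K_{j,k}\,x(k),$$

where the matrices $K_{j,k}$ are arbitrary functions of $k_0,\dots,k_j$. It is *static* if $u(k_j)=\pi(x(k_j))$.

Linear controllers may therefore use a clock, unlimited memory and the intersample states. Our networks use only the latest sample. No controller knows the next gap.

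**Definition 2.** The *robust RoA* at level $\delta$ is the set of initial states from which $x(k)\to0$ for every schedule and every trajectory satisfying (2). The *margin* of a class of controllers is the supremum of the levels at which some member has a robust RoA containing a neighborhood of the origin. It is zero if there is no such level. We write $\delta_{\rm all}$, $\delta_{\rm lin}$ and $\delta_{\rm ReLU}$ for the margins of causal controllers, linear controllers and static feedforward ReLU networks.

On a single holding interval, let $x$ be the initial state, $s$ the gap and $x'$ the final state. We index the steps of the interval by $l=0,\dots,s-1$.

**Definition 3.** Let $\pi$ be static with $\pi(0)=0$, and let $0<\rho\le1$. A *$(\delta,\rho)$-certificate* for $\pi$ is a function $V:\mathbb R^n\to[0,\infty)$ with $V(0)=0$ such that

$$\rho^{-2s}V(x')-V(x)\le\sum_{l<s}\rho^{-2l}\big(\delta^{-2}|\omega(l)|^2-|\nu(l)|^2\big)\tag{3}$$

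for all $x$, all $s\le\bar s$ and all disturbances.

This is the dissipation inequality used with $\rho$-hard IQCs (Lessard et al., 2016), with no restriction on the form of $V$. Summing it gives

$$\sum_{k<k_j}\rho^{-2k}|\nu(k)|^2\le V(x(0))+\delta^{-2}\sum_{k<k_j}\rho^{-2k}|\omega(k)|^2.\tag{4}$$

In particular, a $(\delta,1)$-certificate makes $\nu$ square summable at every level below $\delta$. The robust RoA is then $\mathbb R^n$.

The next lemma adapts the usual argument for the necessity of small-gain conditions (see Shamma, 1991).

**Lemma 1.** Fix a controller and a level $\delta$. Suppose that for every $E>0$ there are $R,\eta,N>0$ with the following property. Every history that ends at a transmission instant with $|x|\le R$ has a continuation of at most $N$ holding intervals on which

$$\|\omega\|^2\le\min\{E,\delta^2\|\nu\|^2\},\qquad \|\nu\|^2\ge\eta.$$

Then the robust RoA contains no nonzero state.

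**Proof.** Let $x(0)\ne0$ and $E=\delta^2|\nu(0)|^2$. After one interval with $\omega=0$, the sum in (2) is at least $E$. Keep $\omega=0$, with any gaps, until $|x|\le R$ at a transmission instant. If this never happens, the state does not converge to zero.

Otherwise, apply the continuation. The sum in (2) stays nonnegative during it and is at least $E$ afterwards, so the procedure can be repeated. If it repeats forever, there are infinitely many disjoint windows of bounded length with output energy at least $\eta$. Again $x(k)\not\to0$. ∎

**Lemma 2.** Let $\mathcal N$ be a ReLU network on $\mathbb R^n$ with $L$ hidden layers, possibly with biases. Then $x\mapsto\|x\|_1\,\mathcal N(x/\|x\|_1)$, extended by zero at the origin, is a bias-free ReLU network with $L+1$ hidden layers and $2n+L$ additional neurons.

**Proof.** A new first layer computes the positive and negative parts of $x$. Both $x$ and $t=\|x\|_1$ are linear in these. Carry $t$ through each later layer with one neuron, and multiply every bias by $t$. The claim follows from the homogeneity of ReLU. ∎

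## 3 Neural and Linear Control Policies for General Plants

### 3.1 Optimality of ReLU Networks

**Theorem 1.** For every $0<\delta<\delta_{\rm all}$, some bias-free ReLU network with two hidden layers has a $(\delta,1)$-certificate that is convex and homogeneous of degree two. Consequently, $\delta_{\rm ReLU}=\delta_{\rm all}$.

**Proof.** Choose $\delta_1>\delta$ and a causal controller whose robust RoA at level $\delta_1$ contains a neighborhood of the origin. Let $\bar\omega$ collect the disturbances of one interval. Define

$$\ell_\gamma=\sum_{l<s}|\nu(l)|^2-\gamma^2|\bar\omega|^2,\qquad V_0^\gamma=0,\qquad V^\gamma_{j+1}(x)=\inf_u\sup_{s,\bar\omega}\big\{\ell_\gamma+V_j^\gamma(x')\big\}.$$

By induction, these functions take values in $[0,\infty]$, are convex and homogeneous of degree two, and are nondecreasing in $j$. Define $U_j$ by the same recursion with $\bar\omega=0$. Put $\gamma_1=1/\delta_1$.

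*Step 1: $V_j^{\gamma_1}(0)=0$ for all $j$.* Let $c<V_j^{\gamma_1}(x)$. We claim that there are a neighborhood of $x$ and a number $M$ with the following property. From any point of the neighborhood, and against any inputs, an adversary can make $\sum\ell_{\gamma_1}>c$ within $j+1$ intervals, using disturbance energy at most $M$.

For $j=0$ we have $c<0$, and the adversary stops at once. Let $j\ge1$. If $|u|$ is large, two unit gaps with zero disturbance suffice, because $CB$ is injective. This holds uniformly near $x$. For each $u$ in the remaining compact ball, choose $s,\bar\omega,c'$ with

$$c-\ell_{\gamma_1}<c'<V_{j-1}^{\gamma_1}(x').$$

By continuity and the induction hypothesis, this choice works on a neighborhood of $(x,u)$. A finite subcover proves the claim.

If $V_j^{\gamma_1}(0)>0$, apply the claim at $x=0$ with some $c>0$ and scale all signals down. This verifies the hypothesis of Lemma 1 at level $\delta_1$, a contradiction.

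*Step 2: $\sup_jU_j$ is finite.* For small $t>0$, the controller drives each scaled basis vector $te_i$ to zero under every schedule when $\omega=0$. By König's lemma and scaling, there are an integer $J$ and strategies, depending only on past gaps, that take each $e_i$ to a state of $\ell_1$ norm at most $1/2$ within $J$ intervals. Only finitely many states occur along the way.

Expand an arbitrary $x$ in the basis, run these strategies in parallel, and add their weighted inputs. Whenever one strategy finishes, expand its final state in the basis and restart. Generation $g$ has total absolute weight at most $2^{-g}\|x\|_1$ and finishes within $(g+1)J$ intervals. The state therefore decays geometrically, uniformly over schedules, which bounds $U_j(x)$.

*Step 3: a storage function.* Choose $\theta>0$ with $(1+\theta)^3\gamma_1^2=\delta^{-2}$, and put $\gamma^2=(1+\theta)\gamma_1^2$. Adding inputs and using Young's inequality gives, by induction,

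$$V_j^\gamma(x_1+x_2)\le(1+\theta)V_j^{\gamma_1}(x_1)+(1+\theta^{-1})U_j(x_2).$$

Taking $x_1=0$ shows that $V=\sup_jV_j^\gamma$ is finite. Being finite and convex, $V$ and all $V_j^\gamma$ are continuous.

For $j\ge1$, the function $u\mapsto\sup_{s,\bar\omega}\{\ell_\gamma+V_j^\gamma(x')\}$ is lower semicontinuous and at least $|C(Ax+Bu)|^2$. Its sublevel sets at height $V(x)$ are therefore nonempty, compact and nested in $j$. A point $u_x$ in their intersection satisfies

$$\ell_\gamma+V(x')\le V(x)\qquad\text{for all }s,\bar\omega.\tag{5}$$

At $x=0$, necessarily $u_x=0$.

*Step 4: a network.* For fixed $s$, the function $f(x,u,\bar\omega)=\sum_{l<s}|\nu(l)|^2+V(x')$ is nonnegative, convex and homogeneous of degree two. Its square root is thus subadditive. By (5) at the origin,

$$\sqrt{f(x,u,\bar\omega)}\le\sqrt{f(x,u,0)}+\gamma|\bar\omega|.$$

Hence $Q(x,u)=\sup_{s,\bar\omega}\{f-(1+\theta)\gamma^2|\bar\omega|^2\}$ is finite and convex, and so continuous. On the sphere $\|x\|_1=1$, consider the condition

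$$Q(x,u)<V(x)+\frac{\theta}{1+\theta}|Cx|^2.\tag{6}$$

It is open in $(x,u)$, convex in $u$, and satisfied by $u_x$. A partition of unity gives a continuous feedback that satisfies (6) on the sphere.

ReLU networks with one hidden layer and biases are uniformly dense in the continuous functions on a compact set (Leshno et al., 1993). One of them therefore satisfies (6) on the sphere. Lemma 2 extends it homogeneously. By (6) and homogeneity, and by (5) at the origin, $(1+\theta)V$ is a $(\delta,1)$-certificate. ∎

**Remark 1.** Convex homogeneous Lyapunov functions are classical for polytopic systems (Blanchini, 1995). Theorem 1 is an IQC counterpart of the result of Alves Lima et al. (2026) that memory is unnecessary for switched stabilization.

### 3.2 Guaranteed Margin of Linear Controllers

**Theorem 2.**

(i) If some static controller has a $(\delta,\rho)$-certificate with $\rho<1$, then

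$$\delta_{\rm lin}\ge\delta\sqrt{\frac{1-\rho^2}{w}}.$$

(ii) For full additive uncertainty,

$$\delta_{\rm lin}\ge\frac{\delta_{\rm all}^{3/2}}{7\sqrt{n\bar s}}.$$

**Proof.** Fix a static $\pi$ with $\pi(0)=0$. For a given schedule, let $(x^{k,i},u^{k,i},\nu^{k,i})$ be its closed-loop response, from the origin, to the single impulse $\omega(k)=e_i$. Let $(x^i,u^i,\nu^i)$ be its undisturbed response from $x(0)=e_i$. Suppose that for every schedule each $\nu^i$ is square summable and

$$\sum_{\tau>k}\rho^{-2(\tau-k)}|\nu^{k,i}(\tau)|^2\le\Omega\qquad\text{for all }k,i.\tag{7}$$

Put $\hat\omega(k)=F^\dagger\big(x(k+1)-Ax(k)-Bu(k)\big)$, where $F^\dagger$ is the pseudoinverse. Then $F\hat\omega=F\omega$ and $|\hat\omega|\le|\omega|$. Define

$$u(k_j)=\sum_ix_i(0)\,u^i(k_j)+\sum_{k<k_j}\sum_i\hat\omega_i(k)\,u^{k,i}(k_j).$$

The vectors $u^i(k_j)$ and $u^{k,i}(k_j)$ depend only on $k_0,\dots,k_j$, so this is a linear controller. Its output is the same superposition of the $\nu^i$ and $\nu^{k,i}$. By Cauchy–Schwarz,

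$$\Big|\sum_{k<\tau}\sum_i\hat\omega_i(k)\nu^{k,i}(\tau)\Big|^2\le\frac{w}{1-\rho^2}\sum_{k<\tau}\sum_i\hat\omega_i(k)^2\rho^{-2(\tau-k)}|\nu^{k,i}(\tau)|^2.$$

Summing over $\tau$ shows that the squared gain from $\omega$ to $\nu$ is at most $w\Omega/(1-\rho^2)$ on every finite horizon. The initial state adds a term of finite energy. With (2), this gives

$$\delta_{\rm lin}\ge\sqrt{\frac{1-\rho^2}{w\Omega}}.\tag{8}$$

In case (i), inequality (4) shows that each $\nu^i$ is square summable and that (7) holds with $\Omega=\delta^{-2}$.

In case (ii), take $0<\delta<\delta_{\rm all}$ and take $\pi,V$ from Theorem 1. Each $\nu^i$ is square summable by (4). Inequality (3) with a unit gap gives $|x|^2\le V(x)\le\delta^{-2}|x|^2$, so $\delta\le1$. Set $\rho=1-\delta/(2\bar s)$.

Let an undisturbed interval lead from $x$ to $x'$. Apply the $(\delta,1)$-certificate with the disturbance $(\rho^{-s}-1)x'$ inserted at the last step. Since $V$ is homogeneous and $1-\rho^s\le\delta/2$,

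$$\rho^{-2s}V(x')-V(x)\le\tfrac14\rho^{-2s}|x'|^2-\sum_{l<s}|x(l)|^2.\tag{9}$$

Now consider the response to an impulse at time $k$, and let $K$ be the first transmission instant after $k$. By (3),

$$V(x(K))+\sum_{\tau<K}|x(\tau)|^2\le\delta^{-2}.$$

Multiply (9) by $\rho^{-2(k_j-K)}$ and sum over the intervals from $K$ onward. In each partial sum, the terminal term is absorbed using $V\ge|\cdot|^2$. We obtain

$$\sum_{k_j\ge K}\rho^{-2(k_j-K)}\sum_{k_j\le\tau<k_{j+1}}|x(\tau)|^2\le\tfrac43V(x(K)).$$

Changing to the weights in (7) costs a factor of at most $\rho^{-4\bar s}\le16$. Thus (7) holds with $\Omega=22\delta^{-2}$. Since $1-\rho^2\ge\delta/(2\bar s)$, inequality (8) gives $\delta_{\rm lin}^2\ge\delta^3/(44n\bar s)$. Let $\delta\uparrow\delta_{\rm all}$. ∎

## 4 Separation of Neural and Linear Control Policies

### 4.1 A Six-State Plant

Fix $\bar s\ge2$ and a small $h\in(0,1)$. For $0<\varepsilon\le h^2$, set

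$$a=1+h^2,\qquad\Lambda=1+\mathrm ih,\qquad\lambda=1-\varepsilon.$$

The state is $x=(p,q,y)\in\mathbb C^3=\mathbb R^6$, the input is $u\in\mathbb C=\mathbb R^2$, and one time step is

$$p^+=ap+u+d_p,\qquad q^+=\Lambda q+u+d_q,\qquad y^+=-\lambda y+u+d_y.\tag{10}$$

We attach the uncertainty in two ways.

- Plant $\Gamma_1$ has $\omega\in\mathbb R$, $(d_p,d_q,d_y)=(0,\omega,0)$ and $\nu=(p,q,\sqrt\varepsilon\,y)$.
- Plant $\Gamma_2$ has $\omega\in\mathbb C^3$, $(d_p,d_q,d_y)=(\sqrt\varepsilon\,\omega_1,\omega_2,\sqrt\varepsilon\,\omega_3)$ and $\nu=(p/\sqrt\varepsilon,\,q,\,y/\sqrt\varepsilon)$. With $\nu$ as its state, it has full additive uncertainty.

**Theorem 3.** For every $\bar s\ge2$ and every sufficiently small $h>0$, there are $c_1,c_2>0$ such that the following holds for all $0<\varepsilon\le h^2$. There is a bias-free ReLU network $\pi_{\rm DNN}$ with at most $c_2\ln(1/\varepsilon)$ neurons such that:

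(i) On $\Gamma_1$, the network has a $(c_1,\rho)$-certificate for every $\rho\in[1-c_1\varepsilon,1]$, whereas $\delta_{\rm lin}\le c_2\sqrt\varepsilon$.

(ii) On $\Gamma_2$, the network has a $(c_1\varepsilon,1)$-certificate, whereas $\delta_{\rm lin}\le c_2\varepsilon^{3/2}$.

At levels above $c_2\sqrt\varepsilon$ and $c_2\varepsilon^{3/2}$, respectively, the robust RoA of every linear controller contains no nonzero state. The same holds for every static controller that is differentiable at the origin. These failures occur even if schedules may use only two prescribed gaps, one odd and one even.

The mechanism is as follows. The poles $a$ and $-\lambda$ create a coordinate that no controller can actively damp, because the parity of the next gap decides whether an input helps or harms it. The pole $\Lambda$ forces the controller to keep acting, so this coordinate is pushed repeatedly. Under linear control, the uncertainty can align the pushes. The network makes them nearly perpendicular to their accumulated sum, so that only their squares add up. This use of orthogonality goes back to Blackwell (1956).

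### 4.2 Construction of the Deep Neural Network

Write $\xi=(p,q)$ and $b=h^{3/2}$. For $x\ne0$, let

$$Gq=q-\frac{\langle y,q\rangle}{|x|^2}\,y=g_0q+g_1\bar q,\qquad g_0=1-\frac{|y|^2}{2|x|^2},\qquad g_1=-\frac{y^2}{2|x|^2}.$$

Then $g_0\ge1/2$, $|Gq|\le|q|$, and

$$|\langle y,Gq\rangle|=|\langle y,q\rangle|\,\frac{|\xi|^2}{|x|^2}\le|\xi|^2.\tag{11}$$

Choose $J$ with $(5/6)^J\le h$. Put $\zeta=|x|^2/\|x\|_1^2\in[1/6,1]$ and $\mu=1-(1-\zeta)^J\in[1-h,1]$. The target feedback is

$$u^\circ(x)=-b\,(p+\mu\,Gq),\qquad u^\circ(0)=0.\tag{12}$$

The factor $\mu$ is included so that the network needs no division.

**Lemma 3.** For fixed $h$, there is a bias-free ReLU network with $O(\ln(1/\varepsilon))$ neurons such that $|\pi_{\rm DNN}(x)-u^\circ(x)|\le h^2\varepsilon|x|$ for all $x$.

**Proof.** We have $u^\circ(x)=\|x\|_1\mathcal P(x/\|x\|_1)$ for the polynomial

$$\mathcal P(x)=-b\Big[p+\big(|x|^2q-\langle y,q\rangle y\big)\sum_{l<J}(1-|x|^2)^l\Big],$$

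which does not depend on $\varepsilon$. By polarization, $\mathcal P$ is a fixed composition of affine maps and scalar squares.

We use the squaring construction of Yarotsky (2017). On $[0,1]$,

$$t-t^2=\sum_{j\ge1}4^{-j}T^{\circ j}(t),\qquad T(t)=2\max(t,0)-4\max(t-\tfrac12,0).$$

The first $L$ terms are computed by $L$ layers of bounded width, with error at most $4^{-L}$. Replace each square by this network, rescaled to an interval whose interior contains the range of its argument over $[-1,1]^6$. For large $L$, this approximates $\mathcal P$ with error $O(4^{-L})$ using $O(L)$ neurons. Take $L=O(\ln(1/\varepsilon))$ so that the error is at most $h^2\varepsilon/\sqrt6$, and apply Lemma 2. ∎

### 4.3 Closed-Loop Stability Analysis

Let $\|x\|_\varepsilon^2=|\xi|^2+\varepsilon|y|^2$. For one holding interval, let

$$d^2=\sum_{l<s}\Big(|d_q(l)|^2+\varepsilon^{-1}|d_p(l)|^2+\varepsilon^{-1}|d_y(l)|^2\Big).$$

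For both plants, $d^2=\sum_{l<s}|\omega(l)|^2$.

**Lemma 4.** Let $h$ be sufficiently small. There are $M_0>0$, independent of $\varepsilon$, and a function $\tilde V\ge0$ with $\tilde V(0)=0$ such that, under $\pi_{\rm DNN}$,

$$\rho^{-2s}\tilde V(x')-\tilde V(x)\le M_0d^2-\sum_{l<s}\rho^{-2l}\|x(l)\|_\varepsilon^2$$

whenever $s\le\bar s$ and $1-b\varepsilon/(16\bar s)\le\rho\le1$.

**Proof.** In this proof, constants in $O(\cdot)$ depend only on $\bar s$. Define $P=\langle y,p\rangle$ and

$$\Phi=\operatorname{Im}\big[(1+g_0)\bar pq-g_1\bar p\bar q-\tfrac12g_1\bar q^2\big],\qquad \Phi(0)=0,$$

$$V=|\xi|^2+\sqrt h\,\big(2\Phi+|y|^2+4|P|\big).\tag{13}$$

The term $\Phi$ is an averaging correction, chosen to cancel terms that oscillate as $q$ rotates. Since $\Phi=O(|\xi|^2)$, we have $0\le V\le2|x|^2$ for small $h$.

In Steps 1 and 2, assume that $x\neq0$, that $u=u^\circ(x)$, and that there is no disturbance. Then $|u|\le2b|\xi|$.

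*Step 1: the unstable modes.* From (10),

$$p'=p+su+O(h^2|\xi|),\qquad q'=(1+\mathrm ish)q+su+O(h^2|\xi|),$$

$$y'=(-\lambda)^sy+\chi_su,\qquad \chi_s=\sum_{l<s}(-\lambda)^l\in[0,1].$$

Put $\Psi=\operatorname{Re}\big[(1+g_0)\bar pq+g_1\bar p\bar q+g_1\bar q^2\big]$. Using $|1-\mu|\le h$, we get

$$\begin{aligned}|\xi'|^2-|\xi|^2&=2s\langle p+q,u\rangle+O(h^2|\xi|^2)\\&=-2sb\big(|p|^2+g_0|q|^2+\Psi\big)+O(h^2|\xi|^2).\end{aligned}\tag{14}$$

The coefficients $g_0,g_1$ are smooth functions of $(|\xi|,y)\ne0$. They are homogeneous of degree zero and even in $y$. The pair $(|\xi'|,(-1)^sy')$ differs from $(|\xi|,y)$ by $O(b|x|)$, because $\varepsilon\le b$. Hence $g_0$ and $g_1$ change by $O(b)$. Substituting $\xi'=(p,q+\mathrm ishq)+O(b|\xi|)$ into $\Phi$ gives

$$\Phi(x')-\Phi(x)=sh\Psi+O(b|\xi|^2).\tag{15}$$

Multiply (15) by $2\sqrt h$ and add it to (14). The terms in $\Psi$ cancel, and $b\sqrt h=h^2$. Therefore the increment of $|\xi|^2+2\sqrt h\,\Phi$ is at most

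$$-b|\xi|^2+O(h^2|\xi|^2).\tag{16}$$

*Step 2: the lightly damped mode.* By (11) and (12), $\langle y,u\rangle=-bP+O(b|\xi|^2)$. Hence

$$|y'|^2\le(1-\varepsilon)|y|^2+2b|P|+O(b|\xi|^2).$$

Exactly, $p'=a^sp+a_su$, where $a_s=\sum_{l<s}a^l$. For small $h$,

$$0\le a^s-a_sb=1-sb+O(h^2)\le1-b/2.$$

It follows that

$$|P'|\le|\langle y,p'\rangle|+|u||p'|\le(1-b/2)|P|+O(b|\xi|^2).$$

The increment of $|y|^2+4|P|$ is thus at most $-\varepsilon|y|^2+O(b|\xi|^2)$. Together with (16) and $\sqrt h\ge b$, this gives

$$V(x')-V(x)\le-b\|x\|_\varepsilon^2+O(h^2\|x\|_\varepsilon^2).\tag{17}$$

This also holds trivially at $x=0$.

*Step 3: disturbances and network error.* By Lemma 3, the input error is at most $h^2\sqrt\varepsilon\,\|x\|_\varepsilon$. Put $D=d+h^2\|x\|_\varepsilon$. The true final state differs from the nominal one by $O(D)$ in $q$, and by $O(\sqrt\varepsilon D)$ in $p$ and $y$.

The nominal final state has $\|\cdot\|_\varepsilon$-norm $O(\|x\|_\varepsilon)$. Also $\nabla\Phi=O(|\xi|)$, because the gradients of $g_0,g_1$ are $O(1/|x|)$. Each of $|\xi|^2$, $\Phi$, $|y|^2$ and $|P|$ is therefore perturbed by

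$$O(\|x\|_\varepsilon D+D^2)=O(h^2\|x\|_\varepsilon^2+h^{-2}d^2).$$

Since $h^2/b\to0$ as $h\to0$, inequality (17) yields

$$V(x')-V(x)\le-\tfrac b2\|x\|_\varepsilon^2+M_1d^2$$

for small $h$, with $M_1$ independent of $\varepsilon$.

Now $\|x\|_\varepsilon^2\ge\varepsilon V(x)/2$ and $\rho^{2s}\ge1-b\varepsilon/8\ge1/2$. Hence

$$\rho^{-2s}V(x')-V(x)\le-\tfrac b4\|x\|_\varepsilon^2+2M_1d^2.$$

Finally, (10) gives $\sum_{l<s}\rho^{-2l}\|x(l)\|_\varepsilon^2\le M_2(\|x\|_\varepsilon^2+d^2)$ with $M_2=O(1)$. The function $\tilde V=4M_2V/b$ has the required property. ∎

### 4.4 Limitation of Linear Controllers

In this subsection, $d_p=d_y=0$ and $d_q=\omega$ is real. Both plants allow such disturbances. Only one prescribed odd gap and one prescribed even gap are used. Introduce

$$\kappa=\frac{h^2}{1+\lambda},\qquad z=y+\kappa p,\qquad r=q+\mathrm ihp,\qquad v=u+h^2p.$$

Substitution in (10) gives

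$$z^+=-\lambda z+(1+\kappa)v,\qquad r^+=\Lambda(r+v)+\omega.$$

While the input is held, $v^+=av$. Over an interval of length $s$, therefore,

$$z'=(-\lambda)^sz+\alpha_sv,\qquad \alpha_s=(1+\kappa)\frac{a^s-(-\lambda)^s}{a+\lambda}\ge\frac{h^2}{3},\tag{18}$$

$$r'=\Lambda^s(r+\beta_sv)+\sum_{l<s}\Lambda^{s-1-l}\omega(l),\qquad\beta_s=\sum_{l<s}(a/\Lambda)^l.\tag{19}$$

In (18), the coefficient of $z$ changes sign with the parity of $s$, but the coefficient of $v$ does not.

Since $|z|^2\le2(|p|^2+|y|^2)$, we have $|\nu|\ge\sigma|z|$, where

$$\sigma=\sqrt{\varepsilon/2}\ \text{ for }\Gamma_1,\qquad\sigma=1/\sqrt{2\varepsilon}\ \text{ for }\Gamma_2.\tag{20}$$

Consider a linear controller and a history ending at a transmission instant. The *forced response* on a continuation is the difference between the trajectories with and without the new disturbance, under the same gaps. It starts at zero, obeys (18) and (19), and is linear in the disturbance for fixed gaps.

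**Lemma 5.** There is $c_3>0$, depending only on $h$ and $\bar s$, with the following property. If $\delta>c_3\varepsilon/\sigma$, then there is $N$ such that, for every linear controller and every history, some continuation of $N$ intervals has a forced response with $\|\omega\|<\delta\|\nu\|$.

**Proof.** Since $1-\lambda^{2\bar s}\le2\bar s\varepsilon$, we can choose $H_0\ge1$ with $\sum_{j<H_0}\lambda^{2\bar sj}\ge1/(4\bar s\varepsilon)$. Let $N=H+H_0$, where $H$ will be chosen below. Suppose, for a contradiction, that all forced responses over $N$ intervals satisfy

$$\|\nu\|\le\|\omega\|/\delta.\tag{21}$$

Write $z_j,r_j,v_j$ for their values at successive transmission instants.

*Step 1: a deterministic bound.* Fix $j\le H$, the first $j$ gaps, and the disturbance on those intervals. Afterwards, set $\omega=0$ and choose each gap so that $(-1)^s\langle z,v\rangle\ge0$. This is possible because the input is chosen before the gap is known. By (18), $|z'|\ge\lambda^{\bar s}|z|$ on each such interval. The output energy is therefore at least $\sigma^2|z_j|^2/(4\bar s\varepsilon)$. By (21),

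$$|z_j|^2\le\frac{4\bar s\varepsilon}{\sigma^2\delta^2}\|\omega\|^2.\tag{22}$$

Moreover, $r_j$ is a fixed linear function of $\nu$ at the same instant. So (21) bounds $|r_j|$ by a multiple of $\|\omega\|$ that is independent of $H$, the controller and the history.

*Step 2: random disturbances and gaps.* Let the disturbances be independent standard normal variables. Draw the gaps independently of them and of each other from the two prescribed values. Give gap $s$ a probability proportional to $1/(\lambda^s\alpha_s)$, so that

$$\mathbb E\big[(-\lambda)^s\alpha_s\big]=0.\tag{23}$$

For fixed gaps, $z_j$ is a linear map of $\omega$ into $\mathbb R^2$. Its mean square is the squared Frobenius norm of that map, which is at most twice the squared operator norm. The same applies to $r_j$. This is the step that depends on linearity. Step 1 gives, for $j\le H$,

$$\mathbb E|z_j|^2\le Z:=\frac{8\bar s\varepsilon}{\sigma^2\delta^2},\qquad\mathbb E|r_j|^2\le M,\tag{24}$$

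with $M$ independent of $H$, the controller and the history.

*Step 3: two energy balances.* The next gap is independent of $(z_j,v_j)$. Squaring (18) and using (23),

$$\mathbb E|z_{j+1}|^2\ge(1-2\bar s\varepsilon)\,\mathbb E|z_j|^2+\frac{h^4}{9}\,\mathbb E|v_j|^2.\tag{25}$$

Young's inequality gives

$$|r|^2\le(1+h^2)|r+\beta_sv|^2+\beta|v|^2,\qquad\beta=(1+h^{-2})\max_{s\le\bar s}|\beta_s|^2.$$

We have $|\Lambda|^{2s}\ge1+h^2$. Given the past and the gap, the disturbance term in (19) has mean zero and mean square at least one. Thus

$$\mathbb E|r_{j+1}|^2\ge\mathbb E|r_j|^2-\beta\,\mathbb E|v_j|^2+1.\tag{26}$$

Summing (25) and (26) over $j<H$ and using (24),

$$\frac{H-M}{\beta}\le\sum_{j<H}\mathbb E|v_j|^2\le\frac9{h^4}\,(1+2\bar s\varepsilon H)\,Z.$$

This fails for large $H$ if $18\beta\bar s\varepsilon Z<h^4$. That condition is exactly $\delta>c_3\varepsilon/\sigma$ with $c_3=12\bar s\sqrt\beta/h^2$. The required $H$ does not depend on the controller or the history. ∎

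**Proof of Theorem 3.** Take the network of Lemma 3. On $\Gamma_1$ we have $|\nu|=\|x\|_\varepsilon$, so Lemma 4 gives the certificates in (i). On $\Gamma_2$ we have $|\nu|\le\|x\|_\varepsilon/\varepsilon$, so $\varepsilon^{-2}\tilde V$ is the certificate in (ii).

Now let $\delta>c_3\varepsilon/\sigma$. By (20), this threshold equals $\sqrt2\,c_3\sqrt\varepsilon$ on $\Gamma_1$ and $\sqrt2\,c_3\varepsilon^{3/2}$ on $\Gamma_2$.

For a linear controller and $E>0$, scale the disturbance of Lemma 5 so that $\|\omega\|^2=E$. Choose its sign so that the free and forced outputs have a nonnegative inner product. The total output then has $\|\nu\|^2>E/\delta^2$, and Lemma 1 applies.

Finally, let $\pi$ be static and differentiable at the origin. If $\pi(0)\ne0$, convergence to zero is incompatible with (1). If $\pi(0)=0$, apply Lemma 5 to the linearization of $\pi$. This gives a finite trajectory from the origin with $\|\omega\|<\delta\|\nu\|$. In the nonlinear loop, use the same gaps and the disturbance $t\omega$, starting from any state of norm at most $t^2$. As $t\to0$, the resulting trajectory equals $t$ times the linear one plus $o(t)$, uniformly in the starting state. For small $t$, the hypothesis of Lemma 1 holds. ∎

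**Corollary 1.** Fix $\bar s\ge2$.

(i) Over all plants (1) with $w=1$ and all static controllers with a $(\delta,\rho)$-certificate, the supremum of $\delta/\delta_{\rm lin}$ is $\Theta\big((1-\rho)^{-1/2}\big)$ as $\rho\uparrow1$.

(ii) On $\Gamma_2$, $\delta_{\rm ReLU}=\delta_{\rm all}=\Theta(\varepsilon)$ and $\delta_{\rm lin}=\Theta(\varepsilon^{3/2})$. The exponent $3/2$ in Theorem 2 therefore cannot be lowered, even for $n=6$.

**Proof.** For (i), the upper bound is Theorem 2(i). The lower bound is Theorem 3(i) with $\varepsilon=(1-\rho)/c_1$. For (ii), use Theorem 1 and the chain

$$(c_1\varepsilon)^{3/2}\le\delta_{\rm all}^{3/2}\le7\sqrt{6\bar s}\,\delta_{\rm lin}\le7\sqrt{6\bar s}\,c_2\varepsilon^{3/2}.\qquad∎$$

**Remark 2.** The activation function matters. A feedforward $\tanh$ network, the type used in the example of Ma et al. (2025), is differentiable. Fix any level $\delta<c_1$ on $\Gamma_1$ and take $\varepsilon$ small. Then no $\tanh$ network, of any width or depth, has a nonzero state in its robust RoA, although $\pi_{\rm DNN}$ has robust RoA $\mathbb R^6$.

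**Remark 3.** The verification method matters too. Suppose that a test covers all schedules and uses only sector bounds on the activations, so that its conclusion holds for any activations in those sectors. Replacing each activation by a line in its sector, through its equilibrium point, produces a linear controller. Such a test cannot certify a level above $\delta_{\rm lin}$, whichever Lyapunov or looped functions it uses. On $\Gamma_1$ it certifies at most $c_2\sqrt\varepsilon$ for every network, whereas a multiple of the function (13) certifies the constant level $c_1$.

## 5 Conclusion

For plants of the form (1) under arbitrary bounded gaps and the hard IQC (2), static ReLU networks have the optimal stability margin. Their advantage over all linear controllers, and over smooth static networks, is unbounded in a fixed dimension. The worst-case loss of linear control follows a square-root law in the decay time for a scalar uncertainty output, and a $3/2$ power law for full additive uncertainty.

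The separation concerns schedules that the designer does not control, and it does not compare jointly designed triggers and controllers. The parameter $h$ and the constants were not optimized. We have not determined whether the factors $\sqrt w$ and $\sqrt{n\bar s}$ in Theorem 2 are necessary.
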